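# A continuous knapsack problem with separable convex utilities: A counterexample and a short proof for a corrected algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the greedy algorithms of Levi, Perakis and Romero for the continuous knapsack problem with non-negative, non-decreasing, separable convex utilities. Their $(1-e^{-1})$-approximation theorem is false as stated: the worst-case ratio of their enumeration algorithm is exactly $1/2$. We modify the algorithm, and give a short elementary proof that the modified version has a guarantee of $2/3>1-e^{-1}$ when it enumerates pairs of items, and $3/4$ when it enumerates triples. We also shorten the proof of their $1/2$-approximation theorem, and show that their price guarantee for subsidy allocation remains valid.

*Keywords:* Knapsack, Partial enumeration, Subsidies

## 1. Introduction

We consider the problem, denoted by (CKP), of dividing a capacity among items that have convex utilities and individual upper bounds. Levi, Perakis and Romero [7] show that it is NP-hard and state two guarantees. Their Theorem 1 gives the ratio $1/2$ for the better of two greedy rules. Their Theorem 2 claims the ratio $1-e^{-1}$ for an algorithm that enumerates triples of items and completes each triple greedily. Its proof combines Lagrangian duality with an inequality of Wolsey [11], following work on coverage and submodular maximization [5,10]. In the submodular setting, pairs are now known to suffice [3,6]. Fully polynomial time approximation schemes are available for general nonlinear knapsack problems [4], and for knapsack problems in which splitting an item is penalized [8]. The question here is therefore what a simple greedy rule guarantees, and how simply this can be proved.

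This note makes two contributions. First, we show that **Theorem 2 of [7] is false, so it cannot be proved as stated**. The worst-case ratio of its algorithm is exactly $1/2$ (Proposition 2). We are not aware of an earlier correction. Second, we prove the claimed guarantee, with a better constant, for a modified algorithm (Theorem 2). The result covers all the instances considered in [7], and needs no more enumeration. The main change is that one of the enumerated items receives its capacity last, after an arbitrary prefix of the greedy order. The proof compares an optimal vertex with two candidate solutions. It uses no duality, discretization, exponential estimate or dynamic program. The same elementary bound gives a short proof of Theorem 1 of [7], with its statement unchanged.

The ingredients are classical. Proposition 1 is Dantzig's bound for the fractional knapsack problem [2]. Partial enumeration for the 0/1 knapsack problem is due to Sahni [9]. Our accounting follows Caprara et al. [1], who guess the most profitable items, discard the other items of larger profit, and apply a $1/2$-approximation to the rest. Guessing the partially filled item appears in [7, Lemma 1], for equal upper bounds. Extending every greedy prefix by one more item is the idea of the Greedy+Max algorithm of [12].

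## 2. Problem formulation

There are $n$ items and a capacity $B$. Item $i$ has an upper bound $u_i$ and a convex utility $f_i:[0,u_i]\to\mathbb R$. The problem is

$$
\text{(CKP)}\qquad \max\ F(\mathbf x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^n x_i\le B,\qquad 0\le x_i\le u_i\ \ \forall i.
$$

As in [7, Remarks 1 and 2], we assume throughout that each $f_i$ is non-negative and non-decreasing, and that $0<u_i\le B$. The data need not be integers.

The *gain* of item $i$ is $p_i=f_i(u_i)-f_i(0)\ge 0$, and its *rate* is $\lambda_i=p_i/u_i$. Let $p_{\max}=\max_i p_i$. For a set $T$ of items, write $p(T)=\sum_{i\in T}p_i$ and $u(T)=\sum_{i\in T}u_i$. A solution *fills* item $i$ if $x_i=u_i$. To *serve* an item is to give it the smaller of its upper bound and the unused capacity.

**Remark 1.** Some optimal solution $\mathbf x^*$ has at most one coordinate strictly between its bounds.

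Indeed, every feasible point is a convex combination of vertices, so the convex function $F$ attains its maximum at a vertex. A point with two coordinates strictly between their bounds is not a vertex, because a small amount can be moved between them in either direction.

The following bound is the only other tool we need.

**Proposition 1.** *Let $L$ be a list of items in order of non-increasing rate, and let $Q$ be a non-empty prefix of $L$. If $0\le y_i\le u_i$ for each $i\in L$, and $\sum_{i\in L}y_i\le u(Q)$, then $\sum_{i\in L}\lambda_i y_i\le p(Q)$.*

**Proof.** Let $\lambda\ge0$ be the rate of the last item of $Q$. Then

$$
p(Q)-\sum_{i\in L}\lambda_iy_i=\sum_{i\in Q}\lambda_i(u_i-y_i)-\sum_{i\in L\setminus Q}\lambda_iy_i\ \ge\ \lambda\Big(u(Q)-\sum_{i\in L}y_i\Big)\ \ge\ 0.\qquad\square
$$

### 2.1. The 1/2-approximation algorithm

We recall the two greedy rules of [7].

> **Algorithm 1** (computes $\mathbf x^{\rm rate}$). Serve the items in order of non-increasing rate.

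> **Algorithm 2** (computes $\mathbf x^{\max}$). Repeatedly serve an unserved item whose resulting utility is largest.

**Theorem 1** ([7, Theorem 1]). $\max\{F(\mathbf x^{\rm rate}),F(\mathbf x^{\max})\}\ge \frac12F(\mathbf x^*)$.

**Proof.** If Algorithm 1 fills every item, then it is optimal. Otherwise, let $c$ be the first item that it does not fill, and let $P$ be the set of items preceding $c$. Then

$$
F(\mathbf x^*)\le F(\mathbf 0)+\sum_{i=1}^n\lambda_ix_i^*\le F(\mathbf 0)+p(P)+p_c\le F(\mathbf x^{\rm rate})+p_c. \tag{1}
$$

The first inequality holds because a convex function lies below its chord. The second is Proposition 1, since $u(P\cup\{c\})>B$. The third holds because $\mathbf x^{\rm rate}$ fills $P$. Finally, the first step of Algorithm 2 earns $\max_if_i(u_i)\ge p_{\max}\ge p_c$. $\square$

### 2.2. A counterexample to the $(1-e^{-1})$ guarantee

Theorem 2 of [7] asserts that $F(\mathbf x^{\rm seq})\ge(1-e^{-1})F(\mathbf x^*)$ for the following algorithm, where $1-e^{-1}\approx0.632$.

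> **Algorithm 3** (computes $\mathbf x^{\rm seq}$). For each ordered triple of distinct items, serve these three in order, and then serve the other items as in Algorithm 1. Return the best solution obtained.

**Proposition 2.** *Over instances with $n\ge3$, the infimum of $F(\mathbf x^{\rm seq})/F(\mathbf x^*)$ is $1/2$. There is an instance with $15$ items on which the ratio is at most $3/5$.*

**Proof.** For an integer $m\ge4$, let $B=2m^3$ and take the following $m+2$ items.

| Item | Upper bound | Utility | Gain | Rate |
|---|---|---|---|---|
| $1,\dots,m$ | $1$ | $x$ | $1$ | $1$ |
| $d$ | $m^2$ | $x/m^2$ | $1$ | $1/m^2$ |
| $a$ | $B$ | $\max\{0,\ m-(B-x)/m\}$ | $m$ | $1/(2m^2)$ |

Filling items $1,\dots,m$ and giving $B-m$ to $a$ shows that $F(\mathbf x^*)\ge2m-1$. Now consider any triple.

- If the triple contains $a$, then $a$ takes all the capacity left at its turn. At most two items precede it, so the value is at most $m+2$.
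- Otherwise $a$ is served last, because it has the lowest rate. All the other items are filled, and $a$ receives $B-m-m^2$, where its utility is zero. The value is $m+1$.

Hence the ratio is at most $(m+2)/(2m-1)$. This equals $3/5$ for $m=13$, and tends to $1/2$ as $m\to\infty$.

For the lower bound, consider any instance. The triple formed by the first three items in rate order produces a run of Algorithm 1. A triple that starts with an item of largest gain earns at least $p_{\max}$. By (1), $F(\mathbf x^*)-F(\mathbf x^{\rm seq})\le p_{\max}\le F(\mathbf x^{\rm seq})$. $\square$

The utilities in the example can be made strictly positive by adding an arbitrarily small constant, which changes no candidate solution. The example also survives if the greedy phase truncates the upper bounds to the unused capacity, skips items that do not fit, or discards items whose gain exceeds those in the triple. These changes affect only item $a$, which still earns nothing in that phase.

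**Remark 2.** The proof in [7] breaks in its last step. There, $\hat{\mathbf x}$ fills only the three most valuable items filled by $\mathbf x^*$, and $c$ is the item at which its greedy completion $\mathbf x$ stops. The step uses $f_c(u_c)\le F(\hat{\mathbf x})/3$. However, $\mathbf x^*$ need not fill $c$. In our example $c=a$, $f_a(u_a)=m$ and $F(\hat{\mathbf x})=3$.

On instances where that inequality does hold, the remainder of the argument takes one line. Applying (1) to the other $n-3$ items gives $F(\mathbf x^*)\le F(\mathbf x)+p_c\le\frac43F(\mathbf x)$. This is legitimate because (1) does not use the assumption $u_i\le B$.

### 2.3. A $q/(q+1)$-approximation algorithm

In the example, item $a$ should be served after items $1,\dots,m$, but before item $d$. We therefore hold one enumerated item back, and try it after every greedy prefix.

For a set $T$ with $u(T)\le B$ and an item $k\notin T$, let $\mathbf x(T,k)$ be the feasible solution that fills $T$, then serves $k$, and gives nothing to the other items. Fix an integer $q\ge1$, the number of items to be enumerated.

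> **Algorithm 4** (computes $\mathbf x^{\rm pre}$). For each set $Y$ of at most $q-1$ items with $u(Y)\le B$, and each item $k\notin Y$:
>
> 1. Let $L$ list, in order of non-increasing rate, the items $j\notin Y\cup\{k\}$ such that $u(Y)+u_j\le B$, and $p_j\le p_i$ for all $i\in Y$.
> 2. Record $\mathbf x(Y\cup P,k)$ for each prefix $P$ of $L$ with $u(Y\cup P)\le B$, including the empty prefix.
>
> Return the best recorded solution.

After one initial sort, each of the $O(n^q)$ pairs $(Y,k)$ takes $O(n)$ arithmetic operations and utility evaluations, using running sums. The total is $O(n^3)$ for $q=2$. For $q=3$ it is $O(n^4)$, as for Algorithm 3.

Our main result replaces Theorem 2 of [7].

**Theorem 2.** *For every instance of (CKP) with non-negative, non-decreasing convex utilities, and every integer $q\ge1$, Algorithm 4 satisfies*

$$
F(\mathbf x^{\rm pre})\ \ge\ \frac{q}{q+1}\,F(\mathbf x^*).
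$$

*In particular, the guarantee exceeds $1-e^{-1}$ for every $q\ge2$.*

**Proof.** By Remark 1, we may assume that $\mathbf x^*$ fills a set $S$, gives some amount $x_k^*\in[0,u_k]$ to one item $k\notin S$, and gives nothing to the others. Let $Y$ consist of the $q-1$ items of largest gain in $S$, or of all of $S$ if it has fewer items. Let $R=S\setminus Y$. The list $L$ built for $(Y,k)$ contains $R$.

Let $P$ be the longest prefix of $L$ with $u(P)\le u(R)$. Since $u(Y\cup P)\le u(S)\le B-x_k^*$, the solution $\mathbf x(Y\cup P,k)$ is recorded, and it gives at least $x_k^*$ to item $k$. Therefore

$$
F(\mathbf x^*)-F(\mathbf x^{\rm pre})\le p(R)-p(P).
$$

If the right side is not positive, we are done. Otherwise $R\ne\emptyset$, so $|Y|=q-1$. Moreover $P\ne L$, so some item $c$ immediately follows $P$ in $L$, and $u(P\cup\{c\})>u(R)$. Proposition 1, with $y_i=u_i$ on $R$ and $y_i=0$ elsewhere, gives $p(R)\le p(P)+p_c$. Hence

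$$
F(\mathbf x^*)-F(\mathbf x^{\rm pre})\le p_c. \tag{2}
$$

The solution $\mathbf x(Y,c)$ is also recorded, for the pair $(Y,c)$ and the empty prefix. Because $c\in L$, this solution fills $q$ items, each of gain at least $p_c$. Hence

$$
q\,p_c\le F(\mathbf x^{\rm pre}). \tag{3}
$$

Together, (2) and (3) give $F(\mathbf x^*)\le(1+1/q)F(\mathbf x^{\rm pre})$. $\square$

## 3. Application: the price guarantee for technology subsidies

In the subsidy allocation problem of [7, Section 3], a planner chooses $\mathbf x$ in the feasible set of (CKP) to minimize the market price

$$
\pi(\mathbf x)=\frac{\alpha\mu}{F(\mathbf x)+\mu},\qquad\text{where}\quad f_i(x_i)=\frac1{\bar g_i(x_i)+1/\mu}.
$$

Here $\alpha,\mu>0$ are demand parameters, and $\bar g_i(x_i)>0$ is the slope of firm $i$'s marginal cost under the subsidy $x_i$. As in that model, we assume that each $f_i$ is convex and non-decreasing.

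The price ratio $(1-e^{-1})^{-1}\approx1.582$ for Algorithm 3 is deduced in [7] from the theorem refuted above. It is nevertheless correct, because in this model $f_i<\mu$, and hence $p_{\max}<\mu$.

**Proposition 3.** *In the subsidy model, Algorithm 4 attains a price of at most $\frac{q+2}{q+1}\pi(\mathbf x^*)$. The better of Algorithms 1 and 2 attains a price of at most $\frac32\pi(\mathbf x^*)$, and so does Algorithm 3 when $n\ge3$.*

**Proof.** Let $\mathbf x$ be the solution returned, and let $\Delta=F(\mathbf x^*)-F(\mathbf x)$. For the claims about Algorithms 1–3, set $q=1$. The proofs of Theorem 1, Proposition 2 and Theorem 2 show, in the respective cases, that $\Delta\le p_{\max}<\mu$ and $q\Delta\le F(\mathbf x)$. Therefore

$$
\frac{\pi(\mathbf x)}{\pi(\mathbf x^*)}=1+\frac{\Delta}{F(\mathbf x)+\mu}\le1+\frac1{q+1}.\qquad\square
$$
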